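# Order √d Surrogates Replace Density Estimation in Targeted Adversarial Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted adversarial example transfers when it lands where independently trained models agree. Gao et al. locate such points in regions of high sample density and propose to reach them without estimating the density. We determine the exact cost of avoiding that estimate.

Let the victim and $m$ surrogates be independent runs of an arbitrary training procedure on the same $n=d^k$ samples, $k\ge1$, from a smooth, concentrated law on $\mathbb R^d$. The minimax number of surrogates for targeted transfer is
$$\Theta\big(1+\sqrt d/k\big).$$
Above this threshold, a perturbation of dimension-free norm succeeds. Below it, even norm $\sqrt d/2$ can fail. Thus a polynomial training set requires $\Theta(\sqrt d)$ surrogates, and a bounded number of surrogates requires $d^{\Theta(\sqrt d)}$ samples, as density estimation does.

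The upper bound follows from a square-root law: a density estimate with Kullback–Leibler error $R$ reduces the number of surrogates to $O(1+\sqrt R)$. We also give an explicit attack that uses $O(\sqrt d)$ surrogates and no samples, and applies to every data law with Gaussian noise.

## 1 Introduction

A transfer attack builds a perturbation on surrogate models and applies it to an unseen victim. A targeted attack must make the victim output a prescribed label. Such attacks transfer poorly from one surrogate and much better from several [2, 3].

Gao et al. [1] explain targeted transfer through the data density. Models trained on one dataset agree where samples are dense, so an attack should move its input into a dense part of the target class. Since density estimation is infeasible in high dimension, they use the easy samples of a surrogate in its place. This leaves a basic question open: **when can trained models stand in for the density?**

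**Findings and arguments.** A surrogate outputs the target label both on points where other models agree and on its own private errors. The errors have little mass under the data law, but they can lie next to almost every input. An attacker who knows the density can avoid them by keeping its output distributed like the data.

An attacker who does not know the density drifts away from the data law. We show that this drift, in Kullback–Leibler (KL) divergence, need only be the *square root* of the error of its density estimate. Voting among $m$ surrogates shrinks the mass of the private errors to $e^{-\Omega(m)}$, so it compensates for a drift of order $m$. A matching lower bound shows that no attack does better.

**Related works.** Liu et al. [2] introduced ensembles for targeted transfer, and [3] measured how success grows with their size. Yao et al. [4] bound the transfer error through the Rademacher complexity of the model class. We place no restriction on the models. Our notion of an easy sample is a fixed-dataset version of the consistency score of [5].

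When the data law is known, concentration and optimal transport give attacks that do not depend on the victim [6, 7, 8]. Beigi et al. [9] make such transport efficient for product laws. Here the law is unknown.

Baliga [10] determined the sample complexity of density estimation on the class we use. We apply his upper bound, and our hard densities use the same high-degree random fields as his lower bound. Sample amplification [11] is another task known to be quadratically easier than learning in basic cases. Our proofs also use Föllmer's drift [12, 13], posterior sampling, and the change of measure behind converses in channel coding [14].

The contributions are as follows:

- We prove the square-root law (Section 2.1).
- We prove a matching lower bound, which gives the trade-off between samples and surrogates up to constants (Section 2.2).
- We give an explicit attack that needs neither samples nor concentration (Section 3).

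All results concern information. We make no claim of computational efficiency.

## 2 Main conclusions

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian law. We identify a law with its density, and all maps are assumed measurable.

**Definition 1 (Regular laws [10]).** For $\kappa\ge2$, $\mathcal T_d(\kappa)$ is the set of laws $\mu=e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ such that
$$\|\nabla^2V\|_{\rm op}\le\kappa,\qquad \operatorname{Cov}(X\mid X+\sqrt s\,Z=y)\preceq\kappa I\quad\text{for all } s>0,\ y\in\mathbb R^d.$$
Here $X\sim\mu$ and $Z\sim\gamma$ are independent.

The class contains every law with $\frac12I\preceq\nabla^2V\preceq2I$, and for larger $\kappa$ it contains laws with exponentially many modes [10]. Letting $s\to\infty$ gives $\operatorname{Cov}(\mu)\preceq\kappa I$. Two independent samples are at distance of order $\sqrt d$.

An *instance* consists of a law $\mu$, a labelling function, and a training procedure. The procedure is an arbitrary map from a labelled dataset and a random seed to a classifier. The seed may also select the architecture.

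The training set $D$ has $n\ge1$ independent labelled samples. The victim $f_0$ and the surrogates $f_1,\dots,f_m$ are trained on $D$ with independent seeds. Fix a target label $t$.

An *attack* sees $D$, the entire functions $f_1,\dots,f_m$, and a fresh input $X\sim\mu$. It knows neither the instance nor $f_0$, and it may be randomized. It has *budget* $\varepsilon$ if its output $Y$ always satisfies $|Y-X|\le\varepsilon$. As in [1], it succeeds if $f_0(Y)=t$. This criterion does not require the true label to be preserved.

**Definition 2 (Easy samples).** The consistency score and the set of $\delta$-easy samples are
$$e_D(y)=\mathbb P(f_0(y)=t\mid D),\qquad E_D^\delta=\{y:e_D(y)\ge1-\delta\}.$$

Given $D$, $X$ and $Y$, the attack succeeds with probability exactly $e_D(Y)$.

### 2.1 Density Error Controls the Number of Surrogates

A *density estimator* is a map $D\mapsto\nu_D$ into a countable set of densities. Countability serves only to keep the attack measurable.

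**Theorem 1 (Square-root law).** *Let $\alpha,\eta\in(0,\frac12]$, $\delta\in[0,1)$, $R\ge0$ and $h=\log(2/\alpha)$. Fix a density estimator. There is $C=C(\kappa)$ such that, if*
$$m\ge C\eta^{-4}\big(h+\sqrt{hR}\big),$$
*then some attack of budget $C\sqrt{h/\eta}$ satisfies*
$$\mathbb P\big(\mu(E^\delta_D)\ge\alpha\ \text{ and }\ e_D(Y)<1-\delta-\eta\big)\le\eta$$
*on every instance with $\mu\in\mathcal T_d(\kappa)$ and $\mathbb E\,\mathrm{KL}(\mu\|\nu_D)\le R$.*

**Remark.** Suppose the easy samples always have mass at least $\alpha$. Then the success rate is at least $1-\delta-2\eta$, and it is at least $1-\delta-\eta-\eta/\beta$ on a source class of mass $\beta$. With $K$ classes and $\alpha$ of order $1/K$, the budget is $O(\sqrt{\log K})$.

The theorem rests on a statement about transport that does not mention classifiers.

**Proposition 1.** *Let $\nu$ be a density, $S$ a nonempty compact set, $h>0$ and $R\ge0$. There is one Markov kernel $P$ from $\mathbb R^d$ to $S$ such that*
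$$\iint|y-x|^2P(x,dy)\,\mu(dx)\le Ch,\qquad \mathrm{KL}(\mu P\|\mu)\le C\big(h+\sqrt{hR}\big)$$
*for every $\mu\in\mathcal T_d(\kappa)$ with $\mathrm{KL}(\mu\|\nu)\le R$ and $\mu(S)\ge e^{-h}$. Here $C=C(\kappa)$.*

Generating a new sample from $\nu$ has error up to $R$. Editing a real sample so that it lies in $S$ has error only of order $\sqrt R$.

### 2.2 The Trade-off between Samples and Surrogates

From now on, $k=\max\{1,\log n/\log d\}$.

**Theorem 2 (Fewer surrogates fail).** *For each $\eta\in(0,\frac12]$ there is $c>0$ such that the following holds for all large $d$. Suppose $1\le m\le c\sqrt d/k$. Then for every attack of budget $\sqrt d/2$ there is a two-class instance such that:*

1. *$\frac12I\preceq\nabla^2V\preceq\frac32I$, and both classes have mass at least $\frac13$.*
2. *Every run of the procedure fits $D$. All runs output the true label outside one set $N_D$ with $\mathbb E\mu(N_D)\le\eta$.*
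3. *Given that $X$ is not in the target class, the attack succeeds with probability at most $\eta$.*

Let $m^*(n,d,\varepsilon)$ be the least $m\ge1$ for which some attack of budget $\varepsilon$ satisfies
$$\mathbb P\big(\mu(E_D^0)\ge\tfrac14\ \text{ and }\ f_0(Y)\ne t\big)\le\tfrac1{10}$$
on every instance with $\mu\in\mathcal T_d(\kappa)$.

**Corollary 1 (Sharp trade-off).** *For all large $d$, all $n\ge1$ and all budgets $C(\kappa)\le\varepsilon\le\sqrt d/2$,*
$$m^*(n,d,\varepsilon)=\Theta_\kappa\big(1+\sqrt d/k\big).$$

**Remark.** The threshold is the same for all budgets in this range, so a larger perturbation cannot make up for missing surrogates. It falls to a constant only at $n=d^{\Theta(\sqrt d)}$, which is the sample complexity of learning $\mu$ in total variation [10].

The models in Theorem 2 are accurate and almost perfectly consistent on the data. Hence these two properties alone cannot justify an attack from one surrogate and its training set. The empirical success of such attacks in [1] must rely on further structure in the models or the classes.

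## 3 An Explicit Strategy without Samples

The attack in Theorem 1 comes from a minimax argument. With order $\sqrt d$ surrogates there is an explicit one, which needs much less from the data law.

Let $\mathcal U$ be any perturbation set with $0\in\mathcal U\subset B(0,\varepsilon)$, for example an $\ell_\infty$ ball. Call a positive density $\mu$ *$\Lambda$-flat* if, with probability at least $1-\eta$, $\log\mu$ oscillates by at most $\Lambda$ on $B(X,4\varepsilon)$. Let $v(y)$ be the fraction of surrogates that output $t$ at $y$.

The attack seeks a high vote, but limits the volume of inputs that may be sent to any one place.

**Algorithm 1 (Capacity-limited voting).** The input is $x$, and the parameters are $\eta$, $\Lambda$ and $\rho\in(0,\varepsilon]$.

1. Tile $\mathbb R^d$ by cubes of diameter $\rho/2$. Call a pair $(Q,Q')$ *admissible* if $Q+\mathcal U$ meets $Q'$. Fix an enumeration of these pairs, and put $M=2e^{2\Lambda}/\eta^2$.
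2. For each level $j=0,\dots,\lfloor1/\eta\rfloor$, let $S_j=\{v\ge j\eta\}$. Give each cube $Q$ supply $\operatorname{vol}Q$ and capacity $M\operatorname{vol}(Q\cap S_j)$.
3. At each level separately, go through the admissible pairs. Send from $Q$ to $Q'$ as much as the remaining supply and capacity allow. A cube is *served* at that level if its supply is used up.
4. Take the highest level $j$ at which the cube of $x$ is served. Choose $Q'$ in proportion to the amount that cube sent to it, and return a uniform point of $Q'\cap S_j$. If there is no such level, return $x$.

**Theorem 3 (Competing with an informed attacker).** *Let $\eta\in(0,\frac12]$, let $\mu$ be $\Lambda$-flat, and let $m\ge2\eta^{-2}(\Lambda+\log(2/\eta))$. Let $Y^*\in X+\mathcal U$ be chosen from $D$ and $X$ with full knowledge of the instance. Assume its density given $D$ is at most $e^\Lambda\mu$. Then Algorithm 1 returns $Y\in X+\mathcal U+B(0,\rho)$ with*
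$$\mathbb P(f_0(Y)=t)\ge\mathbb P(f_0(Y^*)=t)-5\eta.$$
*For fixed $\varepsilon,\eta,\kappa$, one may take $\Lambda=O(\sqrt d)$ if $\|\nabla^2V\|_{\rm op}\le\kappa$, or if $\mu$ is an arbitrary law convolved with $\gamma$.*

**Remark.** The number of surrogates does not depend on the slack $\rho$. The competitor may place its outputs in a set of mass $e^{-\Theta(\sqrt d)}$, so it need not imitate natural samples of the target class.

## 4 Conclusion

Agreement between models can replace density estimation in targeted transfer. With $d^k$ shared training samples, the cost is $\Theta(1+\sqrt d/k)$ surrogates.

Two questions remain open. The first is which properties of trained networks allow efficient attacks or fewer surrogates. The second concerns held-out data. Our lower bound uses that the attacker's samples are the ones on which the models were trained, as in [1]. We do not know whether independent samples lower the threshold within $\mathcal T_d(\kappa)$.

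# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

In this subsection, $C$ denotes constants that depend only on $\kappa$. We use the standard inequality
$$\nu'(A)\le\frac{\mathrm{KL}(\nu'\|\nu)+\log2}{\log(1/\nu(A))}.\tag{1}$$

We also use two facts about Wiener measure $\mathbf W$ on $[0,1]$ [12, 13].

- If $B$ is a Brownian motion and $u$ is adapted, the law of $B+\int_0^\cdot u$ has divergence at most $\frac12\mathbb E\int_0^1|u|^2$ from $\mathbf W$.
- If $\mathrm{KL}(\mathbf Q\|\mathbf W)<\infty$, the coordinate process under $\mathbf Q$ has such a decomposition, with equality.

We first build a transport whose displacement can be stretched or reversed at controlled cost.

**Lemma 1.** *Let $\mu\in\mathcal T_d(\kappa)$ and $\mu(S)\ge e^{-h}$. There are random vectors $X\sim\mu$ and $U$ with $X+U\sim\mu(\cdot\mid S)$ such that*
$$\mathbb E|U|^2\le Ch,\qquad \mathrm{KL}\big(\operatorname{Law}(X+\lambda U)\,\|\,\mu\big)\le C\lambda^2h\quad\text{for all }\lambda\in\mathbb R.$$

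*Proof.* Let $\xi\sim\mu$, and let $\xi_s$ be $s\xi$ plus an independent Brownian bridge. This is Föllmer's process. It solves $d\xi_s=b_s(\xi_s)\,ds+dW_s$ for a Brownian motion $W$, where
$$b_s(x)=\frac{\mathbb E[\xi\mid\xi_s=x]-x}{q},\qquad Db_s(x)=\frac{\Sigma/q-I}{q}.$$
Here $q=1-s$ and $\Sigma=\operatorname{Cov}(\xi\mid\xi_s=x)$.

We check that $\|Db_s\|\le C$. If $q\ge1/(2\kappa+2)$, this follows from $\Sigma\preceq\kappa I$. Otherwise, the conditional law has a potential with Hessian $\nabla^2V+(1/q-1)I$, which is within $\kappa+1$ of $I/q$. The Brascamp–Lieb and Cramér–Rao inequalities then give $\|\Sigma/q-I\|\le2(\kappa+1)q$.

Thus $b_s$ is uniformly Lipschitz. Also $b_s(0)$ is integrable in $s$, because $b_s(\xi_s)$ is. So the equation has a unique solution $\Psi(w)$ for every continuous driving path $w$, and $\Psi(w)_1\sim\mu$ under $\mathbf W$.

Condition $\mathbf W$ on the event $\Psi(w)_1\in S$. Under the conditioned law, $w=B+\int u$ with $\mathbb E\int|u|^2\le2h$. Put
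$$X_s=\Psi(B)_s,\qquad U_s=\Psi(w)_s-X_s.$$
Then $X_1\sim\mu$ and $X_1+U_1\sim\mu(\cdot\mid S)$. Since $\dot U_s=u_s+b_s(X_s+U_s)-b_s(X_s)$, Grönwall's inequality gives $\sup_s|U_s|^2\le C\int|u|^2$.

Finally, the path $X_s+\lambda U_s$ equals $\Psi(B+\int\tilde u)$, where
$$\tilde u_s=\lambda\dot U_s+b_s(X_s)-b_s(X_s+\lambda U_s).$$
This drift is adapted, and $|\tilde u_s|\le|\lambda|(|u_s|+C|U_s|)$. The first fact above and data processing give the divergence bound for $(X,U)=(X_1,U_1)$. ∎

The next lemma treats an unknown law drawn from a known prior. The kernel samples a law from the posterior given the input and applies that law's transport.

**Lemma 2.** *Let $(\mu_\theta)$ be finitely many laws satisfying the conditions of Proposition 1, and let $(\pi_\theta)$ be positive weights summing to one. There is a kernel $P$ into $S$ with*
$$\sum_\theta\pi_\theta\iint|y-x|^2P(x,dy)\mu_\theta(dx)\le Ch,\qquad \sum_\theta\pi_\theta\,\mathrm{KL}(\mu_\theta P\|\mu_\theta)\le C\big(h+\sqrt{hR}\big).$$

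*Proof.* Draw $\theta\sim\pi$, and then $(X,U)$ from Lemma 1 for $\mu_\theta$. Let $P(x,\cdot)$ be the law of $Y=X+U$ given $X=x$. The first bound is immediate.

Let $\bar\mu=\sum\pi_\theta\mu_\theta$, and let $\pi^x$ be the posterior of $\theta$ given $X=x$. Draw $\theta'\sim\pi^X$, conditionally independent of $(\theta,U)$ given $X$. Given $\theta'$, the law of $Y$ is $\mu_{\theta'}P$. The chain rule and convexity give
$$\begin{aligned}\sum_\theta\pi_\theta\,\mathrm{KL}(\mu_\theta P\|\mu_\theta)&=\mathrm{KL}\big(\operatorname{Law}(\theta',Y)\,\|\operatorname{Law}(\theta,X)\big)\\&\le\mathrm{KL}(\operatorname{Law}Y\|\bar\mu)+\mathbb E\,\mathrm{KL}(\pi^X\|\pi^{X+U}).\end{aligned}\tag{2}$$
The first term is at most $h$, because $\operatorname{Law}Y\le e^h\bar\mu$.

For the second term, write $\Delta_uf(x)=f(x+u)+f(x-u)-2f(x)$. The function
$$\Phi(x)=\log\bar\mu(x)+\kappa|x|^2/2$$
is a log-sum-exp of convex functions, so it is convex. Bayes' formula gives
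$$\mathrm{KL}(\pi^x\|\pi^{x+u})+\mathrm{KL}(\pi^x\|\pi^{x-u})=\sum_\theta\pi^x_\theta\,\Delta_uV_\theta(x)+\Delta_u\log\bar\mu(x)\le\Delta_u\Phi(x).$$
Put $g_\theta=\log(\bar\mu/\mu_\theta)$. For every $\lambda\ge1$ and every $\theta$, convexity of $\Phi$ now gives
$$\mathrm{KL}(\pi^x\|\pi^{x+u})\le\frac{\Delta_{\lambda u}\Phi(x)}{\lambda}\le\frac{\Delta_{\lambda u}g_\theta(x)+2\kappa\lambda^2|u|^2}{\lambda}.\tag{3}$$

We evaluate (3) at $(\theta,X,U)$. All terms are integrable, since the log-densities grow at most quadratically. As $\int e^{g_\theta}d\mu_\theta=1$, the Donsker–Varadhan inequality and Lemma 1 give
$$\mathbb E\,g_\theta(X\pm\lambda U)\le C\lambda^2h.$$
The mixture minimizes the average divergence, so
$$-\mathbb E\,g_\theta(X)=\sum_\theta\pi_\theta\mathrm{KL}(\mu_\theta\|\bar\mu)\le\sum_\theta\pi_\theta\mathrm{KL}(\mu_\theta\|\nu)\le R.$$
Hence the last term of (2) is at most $C\lambda h+2R/\lambda$. Take $\lambda=1+\sqrt{R/h}$. ∎

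*Proof of Proposition 1.* Identify kernels with probability measures on $\mathbb R^d\times S$ whose first marginal is $\gamma$. They form a convex, weakly compact set. For each $\mu$, the map $P\mapsto\mu(dx)P(x,dy)$ is weakly continuous. To see this, approximate $d\mu/d\gamma$ in $L^1(\gamma)$ by bounded continuous functions.

Divide each of the two quantities in the proposition by its bound in Lemma 2, and call their sum $H_\mu(P)$. This function is nonnegative, convex and lower semicontinuous.

We claim that any finitely many of the sets $\{H_{\mu_\theta}\le3\}$ intersect. Consider the set of real vectors $z$ such that, for some $P$, $z_\theta\ge H_{\mu_\theta}(P)$ for all $\theta$. It is convex, and nonempty by Lemma 2. If the claim failed, a separating hyperplane would give a probability vector $\pi$ with $\sum\pi_\theta z_\theta\ge3$ on this set.

Apply Lemma 2 to $\frac34\pi+\frac14(\text{uniform})$. It gives $P$ with all $H_{\mu_\theta}(P)$ finite and $\sum\pi_\theta H_{\mu_\theta}(P)\le\frac83$, a contradiction. By compactness, one kernel satisfies $H_\mu\le3$ for every $\mu$ in the proposition. ∎

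*Proof of Theorem 1.* Put $\zeta=e^{-\eta^2m/2}$ and $R'=8R/\eta$. With $v$ the vote fraction from Section 3, let
$$S_0=\{v\ge1-\delta-\eta/2\},\qquad A=\{e_D<1-\delta-\eta\}.$$
Hoeffding's inequality at each point gives $\mathbb E\mu(E_D^\delta\setminus S_0)\le\zeta$ and $\mathbb E\mu(S_0\cap A)\le\zeta$.

*The attack.* The laws $\mu'\in\mathcal T_d(\kappa)$ with $\mathrm{KL}(\mu'\|\nu_D)\le R'$ are uniformly tight, by (1). Their densities are at most $(\kappa/2\pi)^{d/2}$, by the Hessian bound.

Intersect $S_0$ with a large ball and approximate the result in volume by a finite union $S$ of closed rational boxes. Take the first sufficiently close union in a fixed enumeration. In this way $\mu'(S\triangle S_0)\le\zeta$ for all these $\mu'$.

The attack draws $Y'\sim P(X,\cdot)$, where $P$ is the kernel of Proposition 1 for $(\nu_D,S,h,R')$. It returns $Y'$ if $Y'$ is within budget, and $X$ otherwise. Only countably many kernels occur, so the attack is measurable.

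*Analysis.* By Markov's inequality, outside an event of probability $3\eta/8$,
$$\mathrm{KL}(\mu\|\nu_D)\le R',\qquad \mu(E_D^\delta\setminus S)\le9\zeta/\eta,\qquad\mu(S\cap A)\le9\zeta/\eta.$$
The assumption on $m$ ensures $9\zeta/\eta\le e^{-\eta^2m/4}\le\alpha/2$.

Condition on data and surrogates for which these bounds hold and $\mu(E^\delta_D)\ge\alpha$. Then $\mu(S)\ge e^{-h}$, so Proposition 1 applies. Since $Y'\in S$, inequality (1) gives
$$\mathbb P(Y'\in A)\le\frac{C(h+\sqrt{hR'})+\log2}{\eta^2m/4}\le\frac\eta4.$$
By Markov's inequality, $Y'$ exceeds the budget with probability at most $\eta/4$. The three probabilities sum to less than $\eta$. ∎

### A.2 Proof of Theorem 2

We hide the true density in a list of decoys that explain $D$ equally well. A point of the target class singles out the true density, while a point of the other class is compatible with many decoys.

Here $c_0,c_1,C$ are absolute constants, and $o(1)$ is uniform in $n$ and $m$.

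Write $x=(u,w)\in\mathbb R^r\times\mathbb R^r$ with $r=\lfloor d/2\rfloor$. If $d$ is odd, append an independent Gaussian coordinate. Let $p=\lceil24k\rceil$. Since $1\le m\le c\sqrt d/k$, we have $p\le\sqrt r$ when $c$ is small.

Let $T_1,\dots,T_r$ be independent standard Gaussian tensors of order $p$. Put $\hat u=u/|u|$ and $a=c_0/p$, and define
$$F_i(u)=\langle T_i,\hat u^{\otimes p}\rangle,\qquad L_F(x)=\prod_{i=1}^r\big(1+a\sin w_i\,\sin F_i(u)\big).$$
Each $F_i$ is a Gaussian field with covariance $\langle\hat u,\hat u'\rangle^p$. Since sine is odd, $L_F\gamma$ is a probability law with $u$-marginal $\gamma$.

**Lemma 3.** *If $c_0$ is small, there are laws $\mu_F$ whose potentials satisfy $\frac12I\preceq\nabla^2V\preceq\frac32I$, with $\mathbb E\,\mathrm{TV}(\mu_F,L_F\gamma)\le Ce^{-c_1r}$.*

*Proof.* Let $\varphi(u)=\hat u^{\otimes p}$ and $\rho=\sqrt{r/p}/20$.

Take $|u|\ge\sqrt r/4$ and a unit vector $e$. The map $z\mapsto\varphi(u+ze)$ extends holomorphically to $|z|\le\rho$. With $u'=u+(\operatorname{Re}z)e$, its squared norm there is at most
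$$\left(\frac{|u'|^2+(\operatorname{Im}z)^2}{|u'|^2-(\operatorname{Im}z)^2}\right)^p\le2.$$
Cauchy's estimates and polarization give $\|D^j\varphi(u)\|\le C\rho^{-j}$ for $j\le3$.

Fix $u_0$ with $|u_0|\ge\sqrt r/2$, and $j\in\{1,2\}$. Consider the Gaussian process
$$(y,e,e')\mapsto\rho^j\big\langle e',\,D^jF(u_0+2\rho y)[e,\dots,e]\big\rangle,$$
indexed by three unit balls of $\mathbb R^r$. Its variance is bounded, and it is $C$-Lipschitz as a map into $L^2$. By the Sudakov–Fernique inequality and Gaussian concentration, its supremum is at most $C\sqrt r$ with probability at least $1-e^{-r}$. Thus, with probability at least $1-2e^{-r}$,
$$|\partial_e^jF(u)|\le C\sqrt r\,\rho^{-j}\qquad\text{for }j=1,2,\quad |e|\le1,\quad u\in B(u_0,2\rho).\tag{4}$$
Let $A_F$ be the set of $u_0$ with $|u_0|\ge\sqrt r/2$ for which (4) holds. Then $\mathbb E\gamma(A_F^c)\le Ce^{-c_1r}$.

By [15], a bounded 1-Lipschitz function is uniformly within $\rho/10$ of a 1-Lipschitz function whose gradient is $(C/\rho)$-Lipschitz. Apply this to $\min\{\operatorname{dist}(\cdot,A_F),2\rho\}$, mollify, and compose with a smooth step. This gives a smooth $\chi:\mathbb R^r\to[0,1]$ that equals 1 on $A_F$, vanishes outside its $\rho$-neighbourhood, and satisfies $\|D^j\chi\|\le C\rho^{-j}$ for $j=1,2$.

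Put $G_i=\chi\sin F_i$ and
$$\mu_F=\gamma\cdot\prod_i(1+a\psi_i),\qquad\psi_i(x)=\sin w_i\,G_i(u).$$
This law has $u$-marginal $\gamma$, and agrees with $L_F\gamma$ when $u\in A_F$. That proves the total variation bound.

By (4) and Cauchy–Schwarz, for $|e|\le1$,
$$\sum_i|\partial_eG_i|^2+\sum_i|\partial_e^2G_i|\le Cr\rho^{-2}\le Cp.$$
So along any unit direction of $\mathbb R^d$ we have $\sum_i(|\psi_i'|^2+|\psi_i''|)\le Cp$. The second derivative of $\sum_i\log(1+a\psi_i)$ is therefore at most $Cap=Cc_0\le\frac12$ in absolute value. ∎

Since $n\le d^{\sqrt d}$, replacing $\mu_F$ by $L_F\gamma$ as the law of the $n+1$ points changes any probability, averaged over $F$, by $o(1)$. We make this replacement in the calculations below.

**The classes.** Let $J\ge0$ and $\sigma^2$ be the mean and variance of $\log L_F(X)$, taken over $F$ and $X$. Put
$$z_F(x)=(\log L_F(x)-J)/\sigma.$$
The target class is $\{z_F>0\}$.

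**The decoys.** Let $N=\lceil e^J\rceil$, and fix $N-1$ independent copies $\tilde F$ of $F$ as part of the instance. Let $\mathcal I$ be the linear operator that maps a field to its Gaussian conditional mean given its values at the training points $u_1,\dots,u_n$. Each copy defines a decoy
$$F'=\mathcal IF+\tilde F-\mathcal I\tilde F.$$

Let $D^+$ consist of $D$ and the values $F(u_1),\dots,F(u_n)$. The likelihood of $D$, labels included, depends on $F$ only through these values. Hence, given $D^+$, the field $F$ and its decoys are independent and identically distributed.

**Lemma 4.**

(a) *$\sigma\ge c_1\sqrt d/k$, and $z_F(X)$ converges in law to $N(0,1)$.*

(b) *With probability $1-o(1)$, each decoy satisfies $\mathbb E[L_{F'}(X)\mid F,D,X]\le2$.*

(c) *The mass of the target class tends to $\frac12$ in probability.*

*Proof.* (a) Under the joint law of $F$ and $X$, $\log L_F(X)$ is a sum of $r$ independent, identically distributed terms. Each is bounded by $2a$ and has variance of order $a^2$. Apply the Berry–Esseen theorem.

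(b) For independent Gaussian $u,u'$,
$$\mathbb E|\langle\hat u,\hat u'\rangle|^p\le(p/r)^{p/2}\le r^{-6k}.\tag{5}$$
Let $u$ be the first component of $X$. The points $u,u_1,\dots,u_n$ are independent Gaussians, independent of $F$. Since $(n+1)^2r^{-6k}=O(d^{-4})$, with probability $1-o(1)$ the off-diagonal entries of their kernel matrix sum in absolute value to at most $d^{-2}$.

For such points, each $\mathcal IF_i(u)$ has variance at most $2d^{-4}$. Hence $\sum_i|\mathcal IF_i(u)|\le1$ with probability $1-o(1)$.

Given $F,D,X$, the values $F_i'(u)$ are independent Gaussians with means $\mathcal IF_i(u)$. Thus $|\mathbb E\sin F_i'(u)|\le|\mathcal IF_i(u)|$, and the conditional mean of $L_{F'}(X)$ is at most $e^a\le2$.

(c) The mass has the form $\int\phi(F(u))\,d\gamma(u)$ for a fixed $\phi:\mathbb R^r\to[0,1]$. Its mean tends to $\frac12$ by (a). The Gaussian maximal correlation inequality bounds its variance by the left side of (5). ∎

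*Proof of Theorem 2.* Let $\tau=\eta/15$. By Lemma 4(a), we may choose $c$ so small that
$$e^{-\tau\sigma}\le\tau^{m+1}.\tag{6}$$

*The training procedure.* List $F$ and its decoys as $F^1,\dots,F^N$, with $F=F^{j_*}$. Define disjoint cells
$$C_j=\{y:\ z_{F^j}(y)>\tau,\ \text{ and } z_{F^l}(y)\le\tau\text{ for all }l\ne j\}.$$
A run draws a set $\mathcal S\subset[N]$ that contains $j_*$, and contains each other index independently with probability $\tau$. It outputs $t$ exactly on $\bigcup_{j\in\mathcal S}C_j$, except that it uses the given labels at the training points.

The law of a run does not depend on the order of the list. We may therefore take the order to be uniformly random.

*Accuracy.* Let $N_D$ be the set where $0<z_F\le\tau$ or some decoy has $z_{F'}>\tau$. Outside $N_D$, every run outputs the true label. Lemma 4, Markov's inequality and (6) give
$$\mathbb P(X\in N_D)\le0.4\tau+2(N-1)e^{-J-\tau\sigma}+o(1)\le\tau.\tag{7}$$

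*Failure of the attack.* Reveal to the attacker $D^+$, the whole list, and the surrogates' sets $\mathcal S_1,\dots,\mathcal S_m$. With probability $1-o(1)$, no training point is within $\sqrt d/2$ of $X$, because each $|u-u_l|^2$ has law $2\chi^2_r$.

In that case, success requires $Y\in C_{\hat\jmath}$ for some $\hat\jmath$ in the victim's set $\mathcal S_0$. The cells are disjoint, so $Y$ determines $\hat\jmath$. Given $j_*$, the set $\mathcal S_0$ is independent of the attacker's view. Hence
$$\mathbb P(\hat\jmath\in\mathcal S_0,\ \hat\jmath\ne j_*)\le\tau.$$

It remains to bound the chance of finding $j_*$. Given $D^+$ and the list, $j_*$ is uniform. Compare with a reference law in which $X\sim\gamma$ and each $\mathcal S_i$ contains every index independently with probability $\tau$, all independently of $j_*$. Under the reference law, $\hat\jmath=j_*$ has probability at most $1/N$.

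The true law has density
$$L_{F^{j_*}}(X)\,\tau^{-m}\,\mathbf 1\{j_*\in\mathcal S_1\cap\dots\cap\mathcal S_m\}$$
with respect to the reference law. By (6),
$$\mathbb P\big(\hat\jmath=j_*,\ z_F(X)\le-\tau\big)\le\tau^{-m}e^{J-\tau\sigma}/N\le\tau.$$
Adding the event $-\tau<z_F(X)\le0$, we obtain
$$\mathbb P\big(f_0(Y)=t,\ z_F(X)\le0\big)\le2.4\tau+o(1)\le3\tau.\tag{8}$$

Bounds (7) and (8) are averages over the instance. By Lemma 4(c), some instance has both class masses at least $\frac13$, with the two probabilities summing to at most $5\tau$. On this instance $\mathbb E\mu(N_D)\le\eta$, and the conditional success rate is at most $15\tau=\eta$. ∎

### A.3 Proof of Corollary 1

We use the following result [10, Theorem 11 and Section 3]. There is $C=C(\kappa)$ such that, for every integer $l\ge C$, an estimator using $\exp(Cl\log(2+d/l))$ samples has expected KL error at most $Cd/l^2$ on $\mathcal T_d(\kappa)$. The estimator is a member of $\mathcal T_d(\kappa)$ whose moments nearly fit the empirical ones, so it can be taken from a fixed countable subfamily.

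*Upper bound.* When $k$ exceeds a constant, take $l$ to be a small multiple of $k$. This gives $R=O_\kappa(d/k^2)$.

For bounded $k$, take $\nu_D=N(\tilde x,I)$, where $\tilde x$ is the first sample rounded to $\mathbb Z^d$. The bounds $\mu\le(\kappa/2\pi)^{d/2}$ and $\operatorname{Cov}(\mu)\preceq\kappa I$ give
$$\mathbb E\,\mathrm{KL}(\mu\|\nu_D)\le\tfrac d2\log\kappa+\tfrac12\mathbb E|X-\tilde x|^2=O_\kappa(d).$$
In both cases, apply Theorem 1 with $\alpha=\frac14$, $\delta=0$ and $\eta=\frac1{20}$.

*Lower bound.* Apply Theorem 2 with $\eta=0.01$. By Markov's inequality, $\mu(N_D)\le\frac1{12}$ with probability at least $0.88$, and then $\mu(E_D^0)\ge\frac14$. The attack fails with probability at least $0.33$. Both events occur together with probability at least $0.21>\frac1{10}$. ∎

### A.4 Proof of Theorem 3

If $(Q,Q')$ is admissible, $x\in Q$ and $y\in Q'$, then $y-x\in\mathcal U+B(0,\rho)$. This proves the constraint on $Y$, and shows that $|y-x|\le2\varepsilon$.

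Call a cube *good* if it contains a point $x$ such that $\log\mu$ oscillates by at most $\Lambda$ on $B(x,4\varepsilon)$. The cube of $X$ is good with probability at least $1-\eta$. If $Q$ is good and both $(Q,Q')$ and $(Q'',Q')$ are admissible, then $\mu$ varies by a factor of at most $e^\Lambda$ on $Q\cup Q'\cup Q''$.

Let $\phi_j(Q,Q')$ be the amount sent at level $j$. There are at most $2/\eta$ levels.

*The vote at $Y$ is high.* Call $Q'$ *full* at level $j$ if it has no capacity left at the end. If $Q'$ is full and admissible from a good cube, then
$$\mu(Q'\cap S_j)\le\frac{e^\Lambda}{M}\sum_{Q''}\phi_j(Q'',Q')\,\frac{\mu(Q'')}{\operatorname{vol}Q''}.$$
Sum over these cubes and over all levels. The union $W$ of these sets $Q'\cap S_j$ satisfies $\mu(W)\le2e^\Lambda/(\eta M)=\eta e^{-\Lambda}$. Given $D$, the point $Y^*$ is independent of the surrogates, so $\mathbb P(Y^*\in W)\le\eta$.

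Suppose the cube of $X$ is good and $Y^*\notin W$. At level $j=\lfloor v(Y^*)/\eta\rfloor$, the cube of $Y^*$ is admissible from the cube of $X$ and is not full. The greedy rule has therefore served the cube of $X$ at that level. Hence $v(Y)\ge v(Y^*)-\eta$.

*The vote at $Y$ is reliable.* On the event that the cube of $X$ is good and served, level $j$ contributes at most
$$\sum_{Q\text{ good}}\frac{\mu(Q)}{\operatorname{vol}Q}\cdot\frac{\phi_j(Q,Q')}{\operatorname{vol}(Q'\cap S_j)}\le Me^\Lambda\mu(y)$$
to the density of $Y$ at $y\in Q'\cap S_j$. The total density on this event is thus at most $4\eta^{-3}e^{3\Lambda}\mu$, whatever the surrogates are.

Hoeffding's inequality gives $\mathbb E\mu\{v>e_D+\eta\}\le e^{-2\eta^2m}$. So this event and $v(Y)>e_D(Y)+\eta$ occur together with probability at most $4\eta^{-3}e^{3\Lambda-2\eta^2m}\le\eta$.

Outside an event of probability $3\eta$, we therefore have $e_D(Y)\ge v(Y^*)-2\eta$. Since $\mathbb Ev(Y^*)=\mathbb P(f_0(Y^*)=t)$, the stated inequality follows.

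*Flatness.* If $\|\nabla^2V\|_{\rm op}\le\kappa$, integration by parts gives $\mathbb E|\nabla V|^2\le\kappa d$. Markov's inequality and Taylor's formula allow
$$\Lambda=8\varepsilon\sqrt{\kappa d/\eta}+16\kappa\varepsilon^2.$$

Now let $X=X_0+Z$, with $X_0$ arbitrary and $Z\sim\gamma$ independent. Then
$$\mu(x+y)/\mu(x)=\mathbb E\big[e^{-\langle y,Z\rangle-|y|^2/2}\mid X=x\big].$$
Put $H(x)=\mathbb E[e^{4\varepsilon|Z|}\mid X=x]$. For $|y|\le4\varepsilon$, the ratio is at most $H(x)$, and by Jensen's inequality it is at least $e^{-8\varepsilon^2}/H(x)$. Gaussian concentration gives $\mathbb EH(X)\le e^{4\varepsilon\sqrt d+8\varepsilon^2}$. Markov's inequality then allows
$$\Lambda=8\varepsilon\sqrt d+24\varepsilon^2+2\log(1/\eta).$$
Both values are $O(\sqrt d)$. ∎
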